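# The logistic index of multivariate extreme value distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized logistic mixtures, built from independent Fréchet variables and a positive stable vector, are dense among multivariate extreme value distributions. We determine which distributions are exactly such mixtures. On each face of the simplex other than a vertex, the spectral measure must have a density whose homogeneous form continues holomorphically, with non-negative real part, to a product of sectors. This condition is also sufficient, and the angle of the sectors bounds the largest admissible stable index on both sides. The Dirichlet, negative logistic and nonsingular extremal-$t$ models all belong to the class, and the largest index is computed for the first two. A nonsingular Hüsler–Reiss distribution does not. As $\alpha\to0$, its uniform distance to the mixtures of index $\alpha$ is $\exp\{-v/(2\alpha^2)+O(1/\alpha)\}$, where $v$ is the smallest leave-one-out kriging variance. We also determine when the Fréchet variables in the construction may be dependent.

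## 1. Introduction

Positive stable variables have long been used to put dependence into extreme value models. The idea appears in Hougaard [11] and Tawn [19], was developed systematically by Fougères et al. [9], and underlies the spatial model of Reich and Shaby [16]. Its attraction is that the components are independent given the stable variables, while their unconditional law is still an extreme value distribution. Fougères, Mercadier and Nolan [8] allowed an arbitrary positive stable vector, called the resulting laws generalized logistic mixtures, and proved that they are dense. They point out in their Remark 6 that the stable index $\alpha$ of the approximation depends on the required accuracy.

For which distributions must the index really tend to zero, and how fast? The mixtures with a given index form a closed set, so the first question asks what the generalized logistic class contains before its closure is taken.

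The closest earlier work is that of Oesting [14], who studies the same construction for processes, as an $\ell^p$ norm based representation with $p=1/\alpha$. He shows that these classes are nested. He also shows that a representation with a given $p$ exists if and only if $\ell(u^{1/p})$ is conditionally negative definite, where $\ell$ is the stable tail dependence function. That criterion amounts to sign conditions on derivatives of all orders. To our knowledge, no description of the spectral measures that satisfy it for some $p$ has been given, and it has not been decided for the Dirichlet, negative logistic or extremal-$t$ families.

Our main result gives such a description, in terms of a single inequality in the complex domain. It shows that many models designed as alternatives to the logistic family are logistic mixtures, and so have exact conditionally independent representations. For example, the $d$-dimensional negative logistic model with parameter $\rho$ is a mixture of index $\alpha$ precisely when $\alpha\le 1/\{1+(d-1)\rho\}$. The nonsingular Hüsler–Reiss model is an exception, and for it we find the asymptotics of the index required, including the constant.

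Section 2 defines the logistic index and states the characterization. Section 3 applies it to particular classes, and settles a point left open in [8] about dependent Fréchet terms. Section 4 concerns approximation with a prescribed index. Proofs are collected in Section 5.

## 2. The logistic index

Let $d\ge2$. Operations on vectors are componentwise. Taking powers reduces any common Fréchet shape parameter to one, so we consider random vectors $X$ with distribution function
$$
G(x)=\exp\{-\sigma(1/x)\},\qquad \sigma(u)=\int_{W_+}\bigvee_{j=1}^d w_ju_j\,H(dw).
$$
Here $W_+$ is the $\ell_1$ simplex, $H$ is the spectral measure and $\sigma$ is the scale function of [8]. We assume $\sigma_j:=\sigma(e_j)>0$ for all $j$, and call $X$ a Fréchet vector.

### 2.1. Face densities

The exponent measure $\mu$ is the image of $r^{-2}dr\,H(dw)$ under $(r,w)\mapsto rw$. It is determined by $\mu(\{x:x\not\le a\})=\sigma(1/a)$. For $J\subset\{1,\dots,d\}$, let $O_J$ be the set of $x\ge0$ whose positive coordinates are exactly those in $J$. We identify $O_J$ with $(0,\infty)^J$.

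We say that $X$ *has face densities* if, whenever $|J|\ge2$, the restriction of $\mu$ to $O_J$ has a continuous density $f_J$ with respect to $\prod_{j\in J}dx_j/x_j$. The zero density is allowed, and no condition is placed on the axes. Each $f_J$ is homogeneous of degree $-1$, and on the simplex
$$
f_J(w)=h_J(w)\prod_{j\in J}w_j ,
$$
where $h_J$ is the usual spectral density on that face. We write $f$ for $f_{\{1,\dots,d\}}$.

### 2.2. Mixtures with a given index

For $0<\alpha<1$, let $\mathcal L_\alpha$ be the class of laws of
$$
X=(SZ)^\alpha, \tag{1}
$$
where $Z$ has independent unit Fréchet components and $S$ is a positive $\alpha$-stable vector independent of $Z$. Stable always means strictly stable. By [8, Theorem 1], these are the Fréchet laws with
$$
\sigma(u)=\int\langle s,u^{1/\alpha}\rangle^\alpha\,\Lambda(ds),
$$
where $\Lambda$ is a finite measure, not necessarily discrete, on the positive part of the unit sphere. Equivalently, $\exp\{-\sigma(u^\alpha)\}=\mathbb E e^{-\langle u,S\rangle}$. The generalized logistic class is $\bigcup_\alpha\mathcal L_\alpha$.

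A smooth function $g$ on an open orthant is completely monotone if $(-1)^{|k|}\partial^kg\ge0$ for every multi-index $k$. The next lemma is essentially Oesting's criterion, rewritten face by face.

**Lemma 1.**

(a) *$X\in\mathcal L_\alpha$ if and only if $X$ has face densities and the functions*
$$
g_{J,\alpha}(u)=f_J(u^{-\alpha})\Big/\prod_{j\in J}u_j,\qquad |J|\ge2,
$$
*are completely monotone. In particular, $x_j^{1/\alpha}f_J(x)$ is then non-decreasing in $x_j$.*

(b) *If $\beta<\alpha$, then $\mathcal L_\alpha\subset\mathcal L_\beta$.*

(c) *If $X_n\in\mathcal L_{\alpha_n}$ converges in law to $X$ and $\alpha_n\to\alpha\in(0,1)$, then $X\in\mathcal L_\alpha$.*

Define the *logistic index*
$$
\alpha^*(X)=\sup\{\alpha:X\in\mathcal L_\alpha\},\qquad \sup\emptyset=0 .
$$
It is the reciprocal of the smallest admissible $p$ in [14]. By Lemma 1, $X\in\mathcal L_\alpha$ if and only if $\alpha\le\alpha^*(X)$.

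### 2.3. Characterization

For $0<\theta\le\pi/2$, let $\Omega_\theta$ be the set of complex vectors with $z_j\ne0$ and $|\arg z_j|<\theta$ for all $j$. Call a function on an open orthant *$\theta$-sectorial* if it has a holomorphic extension to $\Omega_\theta$ with non-negative real part. Let $\theta^*(X)$ be the supremum of the $\theta$ for which $X$ has face densities that are all $\theta$-sectorial, and let $\theta^*(X)=0$ if there is no such $\theta$.

**Theorem 1.** *For a Fréchet vector $X$, the following are equivalent.*

(i) *$X$ is a generalized logistic mixture.*

(ii) *$X$ is a limit in law of generalized logistic mixtures whose indices stay bounded away from zero.*

(iii) *$\theta^*(X)>0$.*

(iv) *$X$ has smooth face densities and there is a constant $C$ such that, with $D_j=x_j\,\partial/\partial x_j$,*
$$
|D^kf_J(x)|\le C^{|k|}\,k!\,f_J(x)\qquad\text{for all } J,\ k,\ x .
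$$

*Moreover,*
$$
\frac{\theta^*}{\pi}\ \le\ \alpha^*\ \le\ \frac{4(d-1)\theta^*}{\pi+2\theta^*}. \tag{2}
$$

**Remark 1.** The lower bound in (2) does not involve the dimension. In every dimension, the upper bound is attained by the symmetric logistic model, and the negative logistic model is within a factor 4 of the lower bound. Thus the gap of order $d$ between the two bounds cannot be removed.

Condition (iii) can often be read off a formula.

**Corollary 1.** *Suppose that $X$ has face densities, and that each nonzero $f_J$ is obtained from the coordinates and positive constants by finitely many sums, products and real powers. Then $X$ is a generalized logistic mixture.*

This covers the finite Dirichlet mixtures of Boldi and Davison [2] and the pairwise beta model of Cooley et al. [4].

## 3. Classes of models

### 3.1. Dirichlet and negative logistic models

Let $A_1,\dots,A_d$ be independent gamma variables with shapes $a_j>0$, and put $a_+=\sum_ja_j$. Let $\rho>0$ or $\rho<-1/\min_ja_j$. The scaled Dirichlet model of Belzile and Nešlehová [1] has, in our parametrization,
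$$
\sigma(u)=\mathbb E\bigvee_j c_ju_jA_j^{1/\rho},\qquad c_j>0 .
$$
The case $\rho=1$ is the Dirichlet model of Coles and Tawn [3]. When all $a_j=1$, one obtains the negative logistic model of Galambos [10] for $\rho>0$ and the logistic model for $\rho<-1$.

**Theorem 2.** *For the scaled Dirichlet model,*
$$
\frac1{\alpha^*}=
\begin{cases}
\max\{\rho,\ 1+\rho\,(a_+-\min_ja_j)\}, & \rho>0,\\[2pt]
|\rho|\max\{1,\ \max_ja_j\}, & \rho<0 .
\end{cases}
$$
*In particular, $\alpha^*=1/\{1+(d-1)\rho\}$ for the negative logistic model, and $\alpha^*=1/d$ for the uniform spectral density.*

For the uniform density with $d=2$, the extreme representation can be checked by hand:
$$
u_1+u_2-\frac{u_1u_2}{u_1+u_2}=\frac32\int_0^1\{su_1^2+(1-s)u_2^2\}^{1/2}\,ds .
$$

### 3.2. Extremal-$t$ models

Let $N$ be a centered Gaussian vector with unit variances and nonsingular correlation matrix $R$. The extremal-$t$ model with $\nu>0$ degrees of freedom has scale function proportional to $\mathbb E\bigvee_ju_j(N_j)_+^\nu$; see [15]. Its spectral measure charges every face.

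**Proposition 1.** *If $\kappa$ is the ratio of the largest to the smallest eigenvalue of $R$, then*
$$
\frac{\nu}{4\sqrt\kappa\,(\nu+d)}\le\alpha^*\le\frac{\nu}{\nu+d-1}.
$$

Thus, for an extremal-$t$ process with infinitely many sites and nonsingular correlation matrices, each finite-dimensional law has a representation (1), but no single index serves for all of them.

### 3.3. Piecewise polynomial spectral densities

We can now identify the intersection of the two smooth dense classes in [8]. For a polynomial $P=\sum_kp_kx^k$ and $\omega\in\mathbb R^d$, let $P_\omega$ be the sum of the nonzero terms for which $\langle\omega,k\rangle$ is largest. In particular $P_0=P$.

**Proposition 2.** *Let $H$ have a piecewise polynomial density $h$ on $W_+$. Then $X$ is a generalized logistic mixture if and only if $h$ agrees almost everywhere with a single homogeneous polynomial $P$ such that $P_\omega>0$ on $(0,\infty)^d$ for every $\omega$.*

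This condition on $P$ is the complete non-vanishing used by Nilsson and Passare [13]. It holds for every nonzero polynomial with non-negative coefficients. It fails for $h(w)=w_3+(w_1-w_2)^2$ in dimension three, although this density is analytic and positive on the open simplex.

### 3.4. Dependent Fréchet terms

One might try to enlarge the class by letting the components of $Z$ in (1) be dependent. It is observed in [8, Section 3.2] that this works when $S$ is totally dependent, and suggested that it fails in general. Their example, applied to independent blocks, is the only possibility.

**Proposition 3.** *Let $S$ be a positive $\alpha$-stable vector with nonzero components, and let $Z$ be any Fréchet vector independent of $S$. Then $(SZ)^\alpha$ is a Fréchet vector if and only if $Z_i$ and $Z_j$ are independent whenever $S_i/S_j$ is not almost surely constant.*

## 4. Approximation with a prescribed index

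Put
$$
\delta_\alpha(X)=\inf_{Y\in\mathcal L_\alpha}\ \sup_x|G_X(x)-G_Y(x)| .
$$
We will use the elementary implication
$$
\sigma_X\le\sigma_Y\le c\,\sigma_X\quad\Longrightarrow\quad\sup|G_X-G_Y|\le\log c . \tag{3}
$$
Replacing the maximum in the definition of $\sigma$ by the $\ell_{1/\alpha}$ norm gives $\delta_\alpha(X)\le\alpha\log d$ for every $X$. Theorem 1 says when $\delta_\alpha(X)$ vanishes for small $\alpha$.

The Hüsler–Reiss model [12] has $\sigma(u)=\mathbb E\bigvee_ju_je^{N_j}$ for a Gaussian vector $N$. We call it nonsingular if the covariance matrix $\Sigma$ of $N$ can be taken invertible. Set
$$
\Theta=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^T\Sigma^{-1}}{\mathbf 1^T\Sigma^{-1}\mathbf 1},\qquad v=\min_j\frac1{\Theta_{jj}} .
$$
The number $1/\Theta_{jj}$ is the ordinary kriging variance of $N_j$ given the other components [6]. That is, it is the minimum of $\operatorname{Var}(N_j-\sum_{i\ne j}c_iN_i)$ subject to $\sum c_i=1$. It depends only on the variogram. See [7] for the role of this precision matrix in extremal graphical models.

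**Theorem 3.** *A nonsingular Hüsler–Reiss vector $X$ is not a generalized logistic mixture, and*
$$
\log\delta_\alpha(X)=-\frac{v}{2\alpha^2}+O\!\left(\frac1\alpha\right),\qquad\alpha\to0,
$$
*with an implied constant depending on the law of $X$.*

Consequently, the largest index that gives accuracy $\epsilon$ is asymptotic to $\{v/(2\log(1/\epsilon))\}^{1/2}$ as $\epsilon\to0$. It is governed by the component that is best predicted by the others.

## 5. Proofs

By the Bernstein–Hausdorff–Widder theorem, the completely monotone functions on an open orthant are the Laplace transforms of positive measures on the closed orthant; see [17, Section 2]. They are therefore holomorphic on $\Omega_{\pi/2}$. The class is closed under products, convergent positive mixtures, and the substitution $u\mapsto u^b$ for $0<b\le1$.

**Proof of Lemma 1.** (a) Let $E$ have independent standard exponential components. For a $\sigma$-finite measure $\lambda$ on $[0,\infty)^d\setminus\{0\}$, let $T_\alpha\lambda$ be the image of $\lambda\otimes\mathrm{Law}(E)$ under $(p,E)\mapsto(p/E)^\alpha$. Then
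$$
T_\alpha\lambda(\{x\not\le u^{-\alpha}\})=\int(1-e^{-\langle u,p\rangle})\,\lambda(dp).
$$
It follows that
$$
X\in\mathcal L_\alpha\iff \mu=T_\alpha\lambda\ \text{ for some }\lambda . \tag{4}
$$
In one direction, take the Lévy measure of $S$. In the other, $\sigma(u^\alpha)$ is the Laplace exponent of a positive infinitely divisible vector, which is $\alpha$-stable by homogeneity.

The map $T_\alpha$ preserves faces. In the coordinates $u=x^{-1/\alpha}$ on $O_J$, the measure $T_\alpha\lambda$ has Lebesgue density
$$
\int_{O_J}e^{-\langle u,p\rangle}\prod_{j\in J}p_j\ \lambda(dp). \tag{5}
$$
In the same coordinates, a face density $f_J$ corresponds to the Lebesgue density $\alpha^{|J|}g_{J,\alpha}$. This proves necessity.

Conversely, let $\alpha^{|J|}g_{J,\alpha}$ be the Laplace transform of a measure $n_J$. For distinct $i,j\in J$, its integral over $\{u_i<1\}$ is at most $\mu(x_i>1)<\infty$. Since $u_j$ ranges over $(0,\infty)$ in this integral, $n_J(p_j=0)=0$. Define $\lambda=n_J/\prod_{j\in J}p_j$ on $O_J$, and let $\lambda$ be a suitable multiple of $p^{-1-\alpha}dp$ on each axis. Then $\mu=T_\alpha\lambda$.

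(b) With $b=\beta/\alpha$, we have $g_{J,\beta}(u)=g_{J,\alpha}(u^b)\prod u_j^{b-1}$.

(c) The scale functions of $X_n$ are convex and converge pointwise, hence locally uniformly on $(0,\infty)^d$. By the continuity theorem, $\exp\{-\sigma(u^\alpha)\}$ is the Laplace transform of a probability measure. This measure is $\alpha$-stable by homogeneity. ∎

The next lemma is a several-variable form of a classical property of functions with positive real part.

**Lemma 2.** *If a real function $F$ on $(0,\infty)^n$ is $\pi/2$-sectorial, then $F(\sqrt u)/\prod_j\sqrt{u_j}$ is completely monotone.*

**Proof.** For $\epsilon>0$, put
$$
F_\epsilon(y)=\frac{F(y+\epsilon\mathbf 1)}{1+\epsilon F(y+\epsilon\mathbf 1)} .
$$
This function is holomorphic near the closed product of right half-planes, is bounded by $1/\epsilon$, and has non-negative real part. Applying the Poisson formula in each variable gives, for real $y>0$,
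$$
F_\epsilon(y)=\int_{\mathbb R^n}\prod_j\frac{y_j}{\pi(y_j^2+t_j^2)}\ \operatorname{Re}F_\epsilon(it)\,dt .
$$
Hence $F_\epsilon(\sqrt u)/\prod\sqrt{u_j}$ is a positive mixture of the completely monotone functions $\prod(u_j+t_j^2)^{-1}$. As $\epsilon\to0$, $F_\epsilon\to F$ locally uniformly on $\Omega_{\pi/2}$, so all derivatives converge. ∎

**Proof of Theorem 1.** The equivalence of (i) and (ii) follows from Lemma 1(b), (c). That of (i) and (iii) follows from (2), which we prove next.

Suppose that all $f_J$ are $\theta$-sectorial, and let $\alpha=\theta/\pi$. Then $F(y)=f_J(y^{-2\alpha})$ is $\pi/2$-sectorial, and
$$
g_{J,\alpha}(u)=\frac{F(\sqrt u)}{\prod\sqrt{u_j}}\cdot\prod u_j^{-1/2}
$$
is completely monotone by Lemma 2. Lemma 1(a) gives the lower bound in (2).

For the upper bound we use an estimate on arguments. If $n\ge2$, $s\in(0,\infty)^n$, $\gamma\ge1$ and $\phi<\pi/2$, then
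$$
\sup_{y\in\Omega_\phi}\Big|\sum_{j=1}^n\arg y_j-\gamma\arg\langle s,y\rangle\Big|=(n-2+\gamma)\phi . \tag{6}
$$
Indeed, $\arg\langle s,y\rangle\ge\phi_0:=\min_j\arg y_j$. The expression inside the absolute value is therefore at most $(n-1)\phi-(\gamma-1)\phi_0\le(n-2+\gamma)\phi$, and conjugation gives the bound from below. The supremum is approached when $|y_1|$ dominates, $\arg y_1\to-\phi$, and the other arguments tend to $\phi$.

Let $X\in\mathcal L_\alpha$. The Lévy measure of $S$ is a multiple of $r^{-1-\alpha}dr\,\Lambda(ds)$. Integrating over $r$ in (5) yields
$$
f_J(x)=c_J\int_{O_J}\langle s,y\rangle^{\alpha-|J|}\prod_{j\in J}s_jy_j\ \Lambda(ds),\qquad y=x^{-1/\alpha},
$$
with $c_J>0$. Take $\phi=\pi/\{2(2d-2-\alpha)\}<\pi/2$. For $y\in\Omega_\phi$ we have $|\langle s,y\rangle|\ge\cos\phi\,\langle s,|y|\rangle$. The integrand is thus bounded by a constant times $\langle s,|y|\rangle^\alpha$, and the integral is holomorphic. By (6) with $\gamma=|J|-\alpha$, its real part is non-negative. Therefore
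$$
\theta^*\ge\frac{\pi\alpha}{2(2d-2-\alpha)},
$$
which rearranges to the upper bound in (2).

It remains to compare (iii) and (iv). Put $\psi(t)=f_J(e^t)$, so that $\partial^k\psi(t)=D^kf_J(e^t)$. If $f_J$ is $\theta$-sectorial, then $\operatorname{Re}\psi\ge0$ on the polydisc of radius $\theta$ about any real $t$. For $k\ne0$ and $r<\theta$, the number $r^{|k|}\partial^k\psi(t)/k!$ is twice a Fourier coefficient of $\operatorname{Re}\psi$ on the torus of radius $r$. Its modulus is therefore at most $2\psi(t)$. This gives (iv) with $C=2/\theta$.

Under (iv), $\psi$ is real analytic, and its Taylor series at each real point converges on a polydisc of radius $1/C$. These series agree on overlaps, which are convex and contain open sets of real points. For $\max|y_j|<\theta<1/C$ they give
$$
|\psi(t+iy)-\psi(t)|\le\{(1-C\theta)^{-d}-1\}\,\psi(t).
$$
Hence $\operatorname{Re}\psi(t+iy)\ge0$ once $\theta$ is small, which is (iii). ∎

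**Proof of Corollary 1.** Consider the positive functions that, for some $K$ and all small $\theta$, extend holomorphically to $\Omega_\theta$ without zeros and with argument bounded by $K\theta$. They include the coordinates and positive constants, and they are closed under sums, products and real powers. Apply Theorem 1. ∎

**Proof of Theorem 2.** Rescaling the margins does not change $\alpha^*$, so take $c_j=1$ and unit gamma scales. Then $\mu$ is the image of $r^{-2}dr\otimes\mathrm{Law}(A)$ under $(r,A)\mapsto rA^{1/\rho}$. It is carried by the open orthant, and
$$
f(x)\propto\Big(\sum_jx_j^\rho\Big)^{-\gamma}\prod_jx_j^{\rho a_j},\qquad\gamma=a_++1/\rho>0 . \tag{7}
$$
Put $b=\alpha|\rho|$. Up to a constant, the function in Lemma 1(a) is
$$
g(u)=\begin{cases}
\big(\sum u_j^{-b}\big)^{-\gamma}\prod u_j^{-ba_j-1},&\rho>0,\\[2pt]
\big(\sum u_j^{b}\big)^{-\gamma}\prod u_j^{ba_j-1},&\rho<0 .
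\end{cases}
$$
Write $m_j=\gamma-a_j$ if $\rho>0$ and $m_j=a_j$ if $\rho<0$. The theorem asserts that $g$ is completely monotone if and only if $b\le1$ and $bm_j\le1$ for all $j$.

*Necessity.* As $u_j\to0$ with the other variables fixed, $g$ is asymptotic to a positive multiple of $u_j^{bm_j-1}$. Since $g$ is positive and non-increasing, $bm_j\le1$.

Suppose that $b>1$. Continue $g$ along the path
$$
u_1=(d-1)^{\mp1/b}e^{i\phi},\qquad u_2=\dots=u_d=e^{-i\phi},
$$
with the upper sign when $\rho>0$. On this path $\sum u_j^{\mp b}=2(d-1)\cos(b\phi)$. Hence $|g|\to\infty$ as $\phi\uparrow\pi/(2b)<\pi/2$, contradicting holomorphy on $\Omega_{\pi/2}$.

*Sufficiency.* For $\rho<0$, each factor of $g$ is completely monotone. For $\rho>0$ we use a theorem of Szegő [18], in the form given by Scott and Sokal [17, Theorem 1.1′, for the $n$-cycle]. It states that, with
$$
T_n(y)=\sum_{i=1}^n\prod_{j\ne i}y_j,
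$$
the function $T_n^{-\beta}$ is completely monotone on $(0,\infty)^n$ for every $\beta\ge1/2$.

Let $c=\max(\gamma,1/2)$. We claim that
$$
K(y)=\Big(\sum_j1/y_j\Big)^{-\gamma}\prod_jy_j^{-c}
$$
is completely monotone. If $\gamma\ge1/2$, then $K=T_d^{-\gamma}$. If $\gamma<1/2$, the identity $s^{-\gamma}=C_\gamma\int_0^\infty(s+r)^{-1/2}r^{-\gamma-1/2}dr$ gives
$$
K(y)=C_\gamma\int_0^\infty T_{d+1}(y,1/r)^{-1/2}\,r^{-\gamma-1}dr .
$$
This proves the claim. Finally, $g(u)=K(u^b)\prod u_j^{b(c-a_j)-1}$, and the exponents in the product are non-positive. ∎

**Proof of Remark 1.** Let all $a_j=1$ in (7). Applying (6) with $y=x^\rho$ gives
$$
\theta^*=\frac{\pi}{2|\rho|\,(2d-2+1/\rho)} .
$$
For $\rho<-1$ we have $\alpha^*=1/|\rho|$, so the upper bound in (2) is an equality. For $\rho>0$ we have $\pi\alpha^*/\theta^*=\{2+4(d-1)\rho\}/\{1+(d-1)\rho\}<4$. ∎

**Proof of Proposition 1.** Let $Q(y)=y^TR^{-1}y$. The image of $r^{-2}dr\otimes\mathrm{Law}(N)$ under $(r,N)\mapsto r^{1/\nu}N$ has density proportional to $Q^{-(\nu+d)/2}$. Hence, with $y_J=x^{1/\nu}$,
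$$
f_J(x)=c_J\prod_{j\in J}y_j\int_{(-\infty,0]^{J^c}}Q(y_J,y')^{-(\nu+d)/2}\,dy' .
$$
On the full face, $f(x)$ has order $x_1^{-(\nu+d-1)/\nu}$ as $x_1\to\infty$. The monotonicity in Lemma 1(a) gives the upper bound.

Let $\phi=\pi/\{4\sqrt\kappa(\nu+d)\}$ and $q=\sqrt\kappa\tan\phi$. Then $\arctan q\le\sqrt\kappa\,\phi<\pi/4$. For $y_J\in\Omega_\phi$ and real $y'$, write $(y_J,y')=a+ib$. We have $Q(b)\le q^2Q(a)$, so
$$
\operatorname{Re}Q(a+ib)\ge(1-q^2)Q(a),\qquad|\operatorname{Im}Q(a+ib)|\le2qQ(a).
$$
The integral is therefore holomorphic in $y_J$, and $|\arg Q|\le2\arctan q\le2\sqrt\kappa\,\phi$. The integrand, including the factor $\prod y_j$, has argument at most $\{d+(\nu+d)\sqrt\kappa\}\phi\le\pi/2$ in modulus. Thus $\theta^*\ge\nu\phi$, and (2) gives the lower bound. ∎

**Proof of Proposition 2.** If $X$ is a generalized logistic mixture, its spectral density has a real analytic version, so it is a single polynomial. Homogenize it to a polynomial $P$ of degree $n$. Then
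$$
f(x)=P(x)\Big(\sum_jx_j\Big)^{-n-d-1}\prod_jx_j . \tag{8}
$$
By Theorem 1 and the minimum principle, $\operatorname{Re}f>0$ on some $\Omega_\theta$, so $P$ has no zeros there. For a suitable $m$, $P_\omega$ is the locally uniform limit of $r^{-m}P(r^\omega z)$ as $r\to\infty$. By Hurwitz's theorem, $P_\omega$ has no zeros in $\Omega_\theta$. It is non-negative on the orthant, and hence positive there.

Conversely, assume that every $P_\omega$ is positive, and let $M(x)=\sum|p_k|x^k$. We show that $\inf P/M>0$ on the open orthant. Take a minimizing sequence $e^{t_l}$ along which $e^{\langle k,t_l\rangle}/M(e^{t_l})$ converges for every exponent $k$ of $P$. Let $A$ be the set of exponents with positive limit, and let $L$ be the span of their differences. The orthogonal projection of $t_l$ on $L$ converges to some $t'$. The remaining component $\omega_l$ satisfies $\langle k-k',\omega_l\rangle\to\infty$ for exponents $k\in A$ and $k'\notin A$. So for $\omega=\omega_l$ with $l$ large, $A$ is exactly the set of maximizing exponents. The infimum equals $P_\omega(e^{t'})/M_\omega(e^{t'})$, which is positive.

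On $\Omega_\theta$ we now have $|P(z)-P(|z|)|\le n\theta M(|z|)\le C\theta P(|z|)$. Every factor in (8) thus has argument $O(\theta)$, and Theorem 1 applies. ∎

**Proof of Proposition 3.** For $t>0$,
$$
\mathbb P\Big(\bigvee_j u_jS_jZ_j\le1/t\Big)=\mathbb E\exp\{-t\,\sigma_Z(uS)\}.
$$
By de Haan's criterion on max-projections [5], $(SZ)^\alpha$ is a Fréchet vector if and only if $\sigma_Z(uS)$ is positive $\alpha$-stable for every nonzero $u\ge0$.

Suppose that this holds. Write $S=\sum_nP_n$, where the $P_n$ are Poisson points whose intensity is the Lévy measure of $S$. Monotonicity and subadditivity give
$$
\max_n\sigma_Z(uP_n)\le\sigma_Z(uS)\le\sum_n\sigma_Z(uP_n). \tag{9}
$$
The positive values $\sigma_Z(uP_n)$ form a Poisson process with tail intensity $cy^{-\alpha}$ for some $c>0$. Both outer terms in (9) have tails asymptotic to $cy^{-\alpha}$, and the last term is positive $\alpha$-stable. The middle and last terms therefore have the same law. Being ordered, they are almost surely equal. By subadditivity, almost surely,
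$$
\sigma_Z(uP_m+uP_n)=\sigma_Z(uP_m)+\sigma_Z(uP_n)
$$
for all $m\ne n$ and all rational $u\ge0$.

If $S_i/S_j$ is not constant, the $(i,j)$-projection of the Lévy measure is not carried by one ray. With positive probability, two of the points then have linearly independent projections $p$ and $q$. Fix such an outcome, and take $u$ supported on $\{i,j\}$. The scale function of $(Z_i,Z_j)$ is sublinear and additive at $up,uq$, so it is linear on the cone they generate. As $u$ ranges over positive rational pairs, the interiors of these cones cover $(0,\infty)^2$. The scale function is therefore linear, which means that $Z_i$ and $Z_j$ are independent.

Conversely, partition the indices into blocks $B$ of mutually proportional components, with $S_j=c_jT_B$ for $j\in B$. Under the stated condition, the spectral measure of $Z$ gives no mass to $\{w_iw_j>0\}$ for $i,j$ in different blocks. Hence $\sigma_Z(uS)=\sum_BT_B\,\sigma_Z(uc\mathbf 1_B)$. This is a non-negative linear combination of components of $S$, so it is positive $\alpha$-stable. ∎

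**Proof of Theorem 3.** Constants below depend only on the law of $X$, and $\alpha$ is small. The exponent measure is carried by the open orthant. In the coordinates $t=\log x$, its density is $\int e^{-s}p_N(t-s\mathbf 1)\,ds$, where $p_N$ is the density of $N$. This equals
$$
\varphi(t)=\exp\{c+\langle b,t\rangle-q(t)/2\},\qquad q(t)=t^T\Theta t,
$$
for some $c$ and $b$ with $\langle b,\mathbf 1\rangle=-1$. The matrix $\Theta$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

*Lower bound.* Choose $j$ with $\Theta_{jj}=1/v$. In the coordinates $t$, consider the boxes
$$
B=[0,1]^d+re_j,\qquad B'=B+e_j,\qquad r=v/\alpha+r_0 .
$$
On $B$ we have $\varphi(t+e_j)/\varphi(t)=\exp\{-r/v+O(1)\}$. For a large fixed $r_0$, therefore,
$$
\mu_X(B')\le\tfrac12e^{-1/\alpha}\mu_X(B),\qquad \mu_X(B)=\exp\{-v/(2\alpha^2)+O(1/\alpha)\}.
$$
On the other hand, Lemma 1(a) gives $\mu_Y(B')\ge e^{-1/\alpha}\mu_Y(B)$ for every $Y\in\mathcal L_\alpha$.

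Let $\delta=\sup|G_X-G_Y|$. We may assume $\delta\le G_X(\mathbf 1)/2$. The exponent measure of a box is an alternating sum of the values of $\log G$ at its vertices. All the vertices here satisfy $x\ge\mathbf 1$, so $\mu_X$ and $\mu_Y$ differ by at most $C\delta$ on each of the two boxes. Combining the inequalities gives
$$
4C\delta\ge e^{-1/\alpha}\mu_X(B).
$$
This is the required lower bound. Together with Lemma 1(b), it shows that $\alpha^*=0$.

*Upper bound.* We solve $\mu_X=T_\alpha\lambda$ with a signed measure $\lambda$, and then discard its negative part.

Let $\chi(z)=1/\Gamma(1+z)$. This function is entire of order one, so $|\chi(z)|+|\chi'(z)|\le Ce^{|z|^2}$. Let $V$ be centered Gaussian with covariance $\Theta$, and define
$$
m(t)=e^c\,\mathbb E\Big[e^{\langle b+iV,t\rangle}\prod_j\chi\big(\alpha(b_j+iV_j)\big)\Big].
$$
The function $m$ is real by the symmetry of $V$. It satisfies $m(t+s\mathbf 1)=e^{-s}m(t)$, since $\langle V,\mathbf 1\rangle=0$. Let $E$ be as in the proof of Lemma 1. As $\mathbb E E_j^z=\Gamma(1+z)$ for $\operatorname{Re}z>-1$, Fubini's theorem gives
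$$
\mathbb E\,m(t+\alpha\log E)=e^c\,\mathbb Ee^{\langle b+iV,t\rangle}=\varphi(t). \tag{10}
$$

To locate the negative part of $m$, shift the Gaussian contour from $V$ to $V+i\Theta t$. The growth bound on $\chi$ permits this for small $\alpha$, and yields
$$
m(t)=\varphi(t)\Phi(z),\qquad z=\alpha(b-\Theta t),\qquad \Phi(z)=\mathbb E\prod_j\chi(z_j+i\alpha V_j).
$$
In particular $|\Phi(z)|\le Ce^{\|z\|^2}$.

On $[-1,1]$ we have $\chi(s)=(1+s)/\Gamma(2+s)\ge(1+s)/2$. If $K\ge1$ and $\max|z_j|\le1-K\alpha$, it follows that
$$
\Big|\frac{\chi(z_j+i\alpha V_j)}{\chi(z_j)}-1\Big|\le\frac CK\,|V_j|\,e^{\alpha^2V_j^2}.
$$
Expanding the product and taking expectations gives $|\Phi(z)/\prod\chi(z_j)-1|\le C'/K$, where $C'$ depends on neither $K$ nor $\alpha$. Fix $K>\max(1,C')$. Then $\Phi(z)>0$ for all such $z$.

By the Cauchy–Schwarz inequality, $|(\Theta t)_j|\le\{\Theta_{jj}q(t)\}^{1/2}\le\{q(t)/v\}^{1/2}$. Consequently
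$$
m(t)>0\quad\text{whenever}\quad\sqrt{q(t)}\le r_\alpha:=\sqrt v\,\big(1/\alpha-K-\max_j|b_j|\big).
$$
On each hyperplane $\{t_j=0\}$ the form $q$ is positive definite, and
$$
|m|\le C\exp\{C\sqrt q-(\tfrac12-C\alpha^2)q\}.
$$
Let $m_\pm$ be the positive and negative parts of $m$, and let $I_j^\pm$ be their integrals over that hyperplane. Both integrals are finite, and
$$
I_j^-\le C\int_{r_\alpha}^\infty r^{d-2}e^{Cr-(1/2-C\alpha^2)r^2}dr=\exp\Big\{-\frac v{2\alpha^2}+O\Big(\frac1\alpha\Big)\Big\}. \tag{11}
$$

Let $\lambda_\pm$ be the image of $m_\pm(t)\,dt$ under $t\mapsto e^{t/\alpha}$, and put $\mu_\pm=T_\alpha\lambda_\pm$. These measures are homogeneous of degree $-1$, and (10) says that $\mu_+=\mu_X+\mu_-$. Moreover,
$$
\mu_\pm(x_j>1)=I_j^\pm\int_{\mathbb R}e^{-s}\,\mathbb P(E_j^\alpha<e^s)\,ds=\Gamma(1-\alpha)\,I_j^\pm .
$$
By (4), $\mu_+$ is the exponent measure of some $Y\in\mathcal L_\alpha$. Since $u_j\le\sigma_X(u)/\sigma_j$,
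$$
\sigma_X\le\sigma_Y\le\Big\{1+\Gamma(1-\alpha)\sum_jI_j^-/\sigma_j\Big\}\sigma_X .
$$
The upper bound now follows from (3) and (11). ∎
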